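# SHARP LOWER BOUNDS FOR THE NULL ELEVATED MEAN SCAN STATISTIC VIA COUNTING CONNECTED SUBGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scan over the connected subgraphs of a network is commonly analyzed by a union bound. Yu used one to derive separability conditions for the Elevated Mean statistic, and showed that the Gaussian bound has the right order if some vertex has degree at least $2(k-1)^2$, where $k$ is the largest size scanned. We determine how much the union bound can lose on an arbitrary graph.

In the first part, we consider any graph with $N\ge1$ connected sets of $k\ge2$ vertices, and put $g=(\log N)/(k-1)$. Under independent standard Gaussian vertex weights, the heaviest such set has expected weight at least $(k-1)\sqrt{(2g-\log(1+g)-C)_+}$. Stars attain this up to the value of the absolute constant $C$. In particular, the union bound $\sqrt{2k\log N}$ is asymptotically exact on every sequence of graphs with $k,g\to\infty$. The proof rests on a distribution-free inequality that also covers Poisson and log-concave weights.

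In the second part, we find the order of the null Elevated Mean statistic on every connected graph, in both the Gaussian and the Poisson model. We deduce the order of the signal needed by Yu's decision rule when its approximation algorithm is a black box with a fixed ratio greater than one. This is a limit on that rule, not a minimax bound.

## 1. Introduction

To search a network for an anomalous cluster, one can score each connected set of vertices and report the best score. The value of this score on pure noise matters for three reasons:

- **False alarms:** A monitoring system has to place its threshold above the null value.
- **Sensitivity:** If the null value is overestimated, detectable anomalies are missed.
- **Computation:** The best score is hard to compute exactly, so its null value cannot readily be simulated on a large network.

Yu [12] gave constant-factor approximation algorithms for the Elevated Mean score and built a decision rule $T_{EM}$ from them. The analysis bounds the null value by a union bound, and then bounds the number of connected sets in terms of the maximum degree. Since connected sets overlap heavily, one might expect a chaining argument to improve the first step substantially on some graphs.

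We show that on connected graphs it cannot. The reason is easiest to state for independent uniform $p$-values. On every graph with $N$ connected $k$-sets, some such set has $p$-values whose product is at most about $1/N$, *even after every $p$-value below $N^{-1/(k-1)}$ is rounded up to that level*. Here "about" allows a factor $e^{34k}$, in geometric mean over the noise. The rounding forces the evidence to be spread over nearly all vertices of the set, which is what a sum of light-tailed weights requires. The corresponding statement for $k$-vertex paths is false.

### 1.1. Related Work.

The closest result is [12, Theorem 6.3]. It gives the Gaussian lower bound $\Omega(\sqrt{\log n+k\log d})$ on an $n$-vertex graph with a vertex of degree $d\ge2(k-1)^2$. That paper has no Poisson lower bound, and it asks for a better Poisson analysis and for precise constants.

Other work treats special graphs or gives partial estimates. Arias-Castro, Candès and Durand [2] obtain sharp detection results for very small connected clusters in lattices. The heaviest connected set through the origin of a lattice is the greedy lattice animal of [6]. Wang, Neill and Chen [11] bound null nonparametric scans from below using neighborhood sizes and percolation. We use both mechanisms, and prove that together they account for the full count on every graph.

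For general set families, Gaussian maxima can be estimated through metric entropy, as in [1], and are characterized up to constants by generic chaining [10]. Cardinality alone does not determine them. Barvinok and Samorodnitsky [3] showed that for *logistic* weights, the expected maximum over any family of $N$ sets of size $k$ is asymptotic to $\log N$ when $(\log N)/k\to\infty$. Without the rounding, our inequality is essentially theirs. What is new is that connectivity permits rounding, at the best possible level.

We also use three classical devices: counting connected sets by their perimeter [8], the sequential coupling of Knothe and Rosenblatt, and amplification by independent copies [4].

### 1.2. Structure of the Paper.

Section 2 fixes notation. Section 3 bounds the neighborhood of a typical connected set in Proposition 3.3, and derives the distribution-free inequality in Theorem 3.6. Section 4 applies it to the null hypothesis, with the Gaussian results in Theorems 4.2 and 4.3 and the Poisson results in Theorem 4.4. Section 5 treats separability by $T_{EM}$. Section 6 gives the extremal examples and specializes the results to regular graphs.

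## 2. Problem

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 2.1. Scan Statistics.

Let $G=(V,E)$ be a graph on $n$ vertices, and let $\mathcal C_j$ be the family of $j$-vertex sets that induce connected subgraphs. Throughout, $k\ge2$ and $\mathcal C_k\ne\emptyset$. Put

$$N=|\mathcal C_k|,\qquad m=k-1,\qquad h=\frac{\log N}{k},\qquad g=\frac{\log N}{m}.$$

Note that $h\le g\le2h$. For independent, identically distributed weights $x_v$, define

$$Y=\max_{S\in\mathcal C_k}\sum_{v\in S}x_v,\qquad OPT=\max_{j\le k}\ \max_{S\in\mathcal C_j}\frac{\sum_{v\in S}(x_v)_+}{\sqrt j},\qquad M=\mathbb E[OPT].$$

The variable $OPT$ is the Elevated Mean statistic of [12]. Under the null hypothesis, $x_v\sim\mathcal N(0,1)$ in the Gaussian model and $x_v\sim Pois(1)$ in the Poisson model. The symbol $M$ always refers to the null hypothesis.

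### 2.2. Neighborhoods and Effective Degree.

Let $b(S)$ be the number of vertices that lie in $S$ or have a neighbor in $S$. Define

$$\Gamma=\max_{S\in\mathcal C_k}b(S),\qquad d_k=\frac{2\Gamma}{k}.$$

We call $d_k$ the *effective degree*. If $G$ has maximum degree $d$, then $2\le d_k\le2(d+1)$.

Let $N(u)$ be the number of members of $\mathcal C_k$ containing $u$. Thus $\sum_uN(u)=kN$.

## 3. Distribution-Free Lower Bound

In this section, the variables $U_v$ are independent and uniform on $(0,1)$, so the variables $\xi_v=\log(1/U_v)$ are standard exponential. Our goal is a lower bound on the expectation of

$$W=\max_{S\in\mathcal C_k}\sum_{v\in S}\min(\xi_v,g).$$

### 3.1. Neighborhoods of Connected Sets.

An unknown connected set $S$ containing a known vertex $u$ can be identified by *exploration from $u$*. Fix an order on $V$. Repeatedly take the first vertex whose membership is unknown and which is adjacent to a known member, and ask whether it belongs to $S$. The procedure stops after $b(S)-1$ questions.

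**Lemma 3.1.** *The following hold on every graph.*

*(a) At most $\beta^j/j!$ sets $S\in\mathcal C_{j+1}$ contain a given vertex and satisfy $b(S)\le\beta$.*

*(b) If $1\le j<k$, $A\in\mathcal C_{k-j}$ and $b(A)\ge\beta k$ with $\beta\ge1$, then at least $\beta^j$ members of $\mathcal C_k$ contain $A$.*

*(c) If $k\ge3$, every $S\in\mathcal C_k$ is the union of two connected sets $S_1,S_2$ that share exactly one vertex and satisfy $|S_i|-1\ge m/3$.*

*Proof.* (a) Pad the answers of the exploration with negative answers to length $\lfloor\beta\rfloor$. The resulting string determines $S$ and has exactly $j$ positive answers.

(b) The set $A$ has at least $\beta k-(k-j)\ge\beta j$ neighbors outside itself, and any $j$ of them may be added. Now use $\binom tj\ge(t/j)^j$.

(c) Let $u$ be a centroid of a spanning tree of $S$. Deleting $u$ leaves branches of at most $\lfloor k/2\rfloor$ vertices each. If some branch has at least $m/3$ vertices, let it form one group; the other branches contain at least $\lfloor m/2\rfloor\ge m/3$ vertices. Otherwise, collect branches until their total size first reaches $m/3$; this total is below $2m/3$. In either case, add $u$ to the group and to its complement. □

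**Corollary 3.2.** *We have $\Gamma\le2ke^{3g}$. If $G$ is connected, then*

$$|\mathcal C_j|\le n\,(e\Gamma/j)^j\quad(1\le j\le k),\tag{3.1}$$

$$k+\log N\asymp\log n+k\log d_k.\tag{3.2}$$

*Proof.* If $k=2$, then $\Gamma\le N+1\le2e^g$. If $k\ge3$ and $\Gamma\ge2k$, split a set attaining $\Gamma$ by Lemma 3.1(c). One part has $b(S_i)\ge\Gamma/2$, so Lemma 3.1(b) gives $N\ge(\Gamma/2k)^{m/3}$. This proves the first claim.

If $G$ is connected, every member of $\mathcal C_j$ extends to a member of $\mathcal C_k$. Lemma 3.1(a) then gives $|\mathcal C_j|\le n\Gamma^{j-1}/(j-1)!\le n\Gamma^j/j!$. This implies (3.1) and the upper bound in (3.2). The lower bound follows from $N\ge n/k$ and $\log d_k\le\log4+6h$. □

For most sets, the exponent $3g$ can be replaced by $g$, and even by a local version of $g$. This is the main combinatorial step.

**Proposition 3.3.** *At least $N/2$ sets $S\in\mathcal C_k$ contain a vertex $u$ such that*

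$$b(S)\le e^{14}\,k\,N(u)^{1/m}.\tag{3.3}$$

*Proof.* For $k=2$, the endpoint of larger degree always works. Suppose $k\ge3$, and call $S$ *bad* if it has no such vertex.

Split a bad set into $S_1,S_2$ by Lemma 3.1(c), with $b(S_1)\ge b(S_2)$. Let $u$ be the common vertex, and put

$$w=N(u)^{1/m}\ge1,\qquad i=|S_1|-1,\qquad j=|S_2|-1.$$

Then $i+j=m$, both $i$ and $j$ are at least $m/3$, and $b(S_1)\ge b(S)/2\ge e^{13}wk$. We count the possible pairs for fixed $u$ and $i$.

A member of $\mathcal C_k$ containing $u$ has $2^m$ subsets containing $u$. Hence Lemma 3.1(b) and double counting give, for $\beta\ge1$ and $0\le r<m$,

$$\big|\{A\in\mathcal C_{r+1}:u\in A,\ b(A)\ge\beta k\}\big|\le2^mw^m\beta^{-(m-r)}.\tag{3.4}$$

Taking $r=i$ and $\beta=e^{13}w$ leaves at most $2^me^{-13j}w^i$ choices for $S_1$.

Taking $r=j$ and $\beta=w$ leaves at most $2^mw^j$ choices for $S_2$ with $b(S_2)\ge wk$. By Lemma 3.1(a), there are at most $(wk)^j/j!\le e^kw^j$ other choices for $S_2$. The number of pairs is therefore at most

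$$2^me^{-13j}w^i\cdot2e^kw^j\le(2e)^ke^{-13m/3}N(u).$$

Summing over $i$ and $u$, there are at most $k^2(2e)^ke^{-13m/3}N$ bad sets. For $k\ge3$ we have $2k^2\le e^k$ and $13m/3\ge26k/9$. Since $2+\log2<26/9$, the number of bad sets is at most $N/2$. □

### 3.2. Sets with Small Neighborhoods.

When many sets have small neighborhoods, one of them is likely to appear as a percolation cluster.

**Lemma 3.4.** *Suppose $h\ge3$ and at least $N/4$ sets $S\in\mathcal C_k$ satisfy $b(S)\le ke^{h-3}$. Then $\mathbb E[W]\ge\log N-4k$.*

*Proof.* Put $p=e^{2-h}\le1/e$, and call $v$ open if $U_v\le p$. Let $X$ count the components of size exactly $k$ in the subgraph induced by the open vertices. Since $1-p\ge e^{-2p}$,

$$\mathbb E[X]\ge\frac N4\,p^k(1-p)^{ke^{h-3}}\ge\frac14e^{2k-2k/e}>1.$$

Let $\pi$ be the probability that some member of $\mathcal C_k$ is entirely open. Reveal the open components one at a time, together with their boundaries. Once $t$ components of size $k$ have been found, any further one must lie among the unrevealed vertices. These are still independently open with probability $p$. Hence $\mathbb P(X\ge t)\le\pi^t$, and $\mathbb E[X]>1$ forces $\pi\ge1/2$.

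Let $U^*=\min_{S\in\mathcal C_k}\max_{v\in S}U_v$. The union of $r$ independent copies of the open set contains each vertex independently with probability at most $rp$. Therefore $\mathbb P(U^*>rp)\le2^{-r}$ for integers $r\ge0$, and so $\mathbb E[U^*]\le2p$.

Finally, $W\ge-k\log(U^*+e^{-g})$ and $e^{-g}\le p$. Jensen's inequality gives $\mathbb E[W]\ge-k\log(3p)\ge\log N-4k$. □

### 3.3. Sets Identified by Few Questions.

When many sets meet one small set of vertices, we let the weights steer the exploration. Write $H(q)=-q\log q-(1-q)\log(1-q)$.

**Lemma 3.5.** *Let $R\subseteq V$, and let $\mathcal F\subseteq\mathcal C_k$ be nonempty. Suppose that every $S\in\mathcal F$ meets $R$ and satisfies $|R|+b(S)\le Q$. Then there are a random set $\hat S\in\mathcal F$ and a random sequence $q_1,\dots,q_T\in[0,1]$, with $T\le Q$, such that*

$$\mathbb E\sum_iH(q_i)=\log|\mathcal F|,\qquad\mathbb E\sum_{v\in\hat S}\varphi(U_v)=\mathbb E\sum_i\int_0^{q_i}\varphi(t)\,dt\tag{3.5}$$

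*for every integrable $\varphi$. In particular, $\mathbb E\sum_iq_i=k$.*

*Proof.* Identify an unknown $S\in\mathcal F$ as follows. Ask about the vertices of $R$ in order until a member is found, and then explore from that member without repeating a question. This takes at most $Q$ questions, and every vertex of $S$ is asked about.

Let $v_i$ be the vertex in question $i$. Let $q_i$ be the fraction of sets containing $v_i$ among the members of $\mathcal F$ consistent with the previous answers. Run the procedure, answering positively exactly when $U_{v_i}\le q_i$, and let $\hat S$ be the result.

Given the previous answers, $U_{v_i}$ is uniform because it has not been examined. This proves the second identity. It also shows that $\hat S$ is uniform on $\mathcal F$, so the first identity is the chain rule for entropy. The last claim is the case $\varphi=1$. □

Proposition 3.3 ensures that one of the two lemmas always applies with suitable parameters.

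**Theorem 3.6.** *On every graph with $N\ge1$ connected sets of size $k\ge2$, independent standard exponential weights satisfy*

$$\mathbb E\left[\max_{S\in\mathcal C_k}\sum_{v\in S}\min\Big(\xi_v,\frac{\log N}{k-1}\Big)\right]\ge\log N-34k.$$

*Proof.* We may assume $h\ge3$, since otherwise the right side is negative. Call the sets supplied by Proposition 3.3 *good*. Call a vertex $u$ *heavy* if $N(u)^{1/m}>e^{h-17}$.

A good set with no heavy vertex has $b(S)\le ke^{h-3}$. If there are at least $N/4$ such sets, Lemma 3.4 finishes the proof.

Otherwise, at least $N/4$ good sets contain a heavy vertex. Since $\sum_uN(u)=ke^{hk}$, there are at most $ke^{h+17m}$ heavy vertices. Divide them into at most $2e^{17m}$ groups of size at most $2ke^h$. For some group $R$, the family $\mathcal F$ of good sets meeting $R$ satisfies

$$|\mathcal F|\ge\frac{N}{8e^{17m}}\ge Ne^{-17k}.$$

Every good set has $b(S)\le e^{14}ke^g$, so Lemma 3.5 applies with $Q=ke^{g+15}$.

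Take $\varphi(t)=\min(\log(1/t),g)$. Using $H(q)\le q\log(1/q)+q$ and $(\log y)_+\le15+ye^{-15}$, we obtain

$$\int_0^q\varphi\ \ge\ q\log\frac1q-q\Big(\log\frac{e^{-g}}q\Big)_+\ \ge\ H(q)-16q-e^{-g-15}.$$

By (3.5), $\mathbb E[W]\ge\log|\mathcal F|-16k-k\ge\log N-34k$. □

## 4. Analysis of the Null Hypothesis

### 4.1. Log-Concave Weights.

Suppose $x_v=f(\xi_v)$, where $f$ is concave and nondecreasing on $(0,\infty)$ and $\mathbb E[x_v]=0$. Every centered law with a log-concave density has this form, because its survival function is log-concave. Define

$$\psi(\ell)=\mathbb E[x_v\mid\xi_v>\ell]=\mathbb E[f(\ell+\xi_v)].$$

The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi\ge f$.

**Theorem 4.1.** *For such weights, on every graph with $N\ge2$,*

$$\Big(1-\frac{35}h\Big)\,m\,\psi(g)\le\mathbb E[Y]\le k\,\psi\big(h+\log(1+h)+2\big).$$

*In particular, $\mathbb E[Y]=(1+o(1))k\psi(h)$ as $k,h\to\infty$, uniformly over graphs and over these laws.*

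*Proof.* Let $S^*$ be the first set attaining $W$ in a fixed order on $\mathcal C_k$. With the other weights fixed, increasing $\xi_v$ cannot remove $v$ from $S^*$. So, up to a null event, $v\in S^*$ exactly when $\xi_v>\ell_v$, where $\ell_v\in[0,\infty]$ depends only on the other weights. Below, terms with $\ell_v=\infty$ are zero.

We have $\sum_v\mathbb E[e^{-\ell_v}]=k$. By the memoryless property,

$$\mathbb E[W]\le k+\sum_v\mathbb E\big[e^{-\ell_v}\min(\ell_v,g)\big],\qquad\mathbb E[Y]\ge\sum_v\mathbb E\big[e^{-\ell_v}\psi(\ell_v)\big].$$

Concavity and monotonicity give $\psi(\ell)\ge\min(\ell,g)\psi(g)/g$. Theorem 3.6 now yields $\mathbb E[Y]\ge(\log N-35k)\psi(g)/g$, which is the lower bound.

For the upper bound, let $Z=\max_{S\in\mathcal C_k}\sum_{v\in S}\xi_v$. For $0<t<1$ we have $e^{t\mathbb E[Z]}\le N(1-t)^{-k}$. Choosing $t=h/(1+h)$ gives $\mathbb E[Z]\le k(h+\log(1+h)+2)$. Two applications of Jensen's inequality give $\mathbb E[Y]\le kf(\mathbb E[Z]/k)$, and $f\le\psi$.

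The last claim follows from $\psi(h)\le\psi(\lambda h)\le\lambda\psi(h)$ for $\lambda\ge1$. □

### 4.2. Gaussian Model.

For the standard Gaussian law, the usual estimates of Mills' ratio give

$$\psi(\ell)^2=2\ell-\log(1+\ell)+O(1)\qquad(\ell\ge0).\tag{4.1}$$

Part (a) below is precise when $h$ is large. Part (b) remains informative when $h$ is bounded or tends to zero.

**Theorem 4.2.** *In the Gaussian model, the following hold on every graph.*

*(a)* $\ m\sqrt{(2g-\log(1+g)-C)_+}\le\mathbb E[Y]\le\sqrt{2k\log N}$.

*(b) If $N\ge2$, then* $\ \mathbb E[Y]\gtrsim\dfrac{\log N}{\sqrt{h+\log(2+1/h)}}$.

*Proof.* (a) The upper bound is the standard maximal inequality for $N$ centered Gaussians of variance $k$. For $h\ge35$, the lower bound follows from Theorem 4.1 and (4.1), since $\psi(g)^2/h=O(1)$. For $h<35$, it reduces to $\mathbb E[Y]\ge0$ once $C$ is large.

(b) Take a maximal collection of pairwise disjoint members of $\mathcal C_k$. If it has at least $\sqrt N$ members, their independent sums give $\mathbb E[Y]\gtrsim\sqrt{k\log N}=(\log N)/\sqrt h$, and we are done.

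Otherwise, some member $R$ of the collection meets at least $\sqrt N$ members of $\mathcal C_k$. Let $\mathcal F$ consist of these. By Corollary 3.2, Lemma 3.5 applies with $Q=3ke^{6h}$.

Let $\Phi$ be the Gaussian distribution function, and put $x_v=\varphi(U_v)$ with $\varphi(t)=\Phi^{-1}(1-t)$. Then

$$\int_0^q\varphi=\Phi'(\Phi^{-1}(q))\gtrsim\frac{H(q)}{\sqrt{\log(e/H(q))}}.$$

Indeed, both expressions are positive and continuous on $(0,1)$, symmetric about $1/2$, and of order $q\sqrt{\log(1/q)}$ near zero.

Put $\delta=(\log N)/(4Q)=he^{-6h}/12$. Terms with $H(q_i)<\delta$ contribute at most $(\log N)/4$ to $\mathbb E\sum_iH(q_i)$, and this expectation is at least $(\log N)/2$. The remaining terms give $\mathbb E[Y]\gtrsim(\log N)/\sqrt{\log(e/\delta)}$. Finally, $\log(e/\delta)\lesssim h+\log(2+1/h)$. □

We now pass to the Elevated Mean statistic.

**Theorem 4.3.** *In the Gaussian model, for every connected graph and $2\le k\le n$,*

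$$2\Big(1-\frac1k\Big)\log N-k\log(1+h)-Ck\ \le\ M^2\ \le\ 2\log N+2k\log2.$$

*Moreover, $M\asymp\sqrt{k+\log N}\asymp\sqrt{\log n+k\log d_k}$.*

*Proof.* The lower bound follows from $OPT\ge Y/\sqrt k$ and Theorem 4.2(a).

For the upper bound, discard the vertices of negative weight from an optimal set. This shows that $OPT\le\max_A|A|^{-1/2}\sum_{v\in A}x_v$, where $A$ ranges over the subsets of members of $\mathcal C_k$ and the empty set scores zero. There are at most $2^kN$ such subsets, so the Gaussian maximal inequality applies.

A single member of $\mathcal C_k$ gives $M\ge\sqrt{k/(2\pi)}$. Using this for bounded $h$ and the displayed lower bound for large $h$, we get $M\asymp\sqrt{k+\log N}$. Now apply (3.2). □

### 4.3. Poisson Model.

Let $I(t)=t\log t-t+1$ for $t\ge1$, and let $J:[0,\infty)\to[1,\infty)$ be its inverse. The function $J$ is increasing, concave and subadditive, and

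$$J(y)\asymp1+\frac{y}{\log(2+y)}.\tag{4.2}$$

**Theorem 4.4.** *In the Poisson model, on every graph,*

$$mJ(g)-Ck\le\mathbb E[Y]\le kJ(h).\tag{4.3}$$

*For every connected graph and $2\le k\le n$,*

$$M\asymp J(\log n)+\sqrt k\,J(\log d_k).\tag{4.4}$$

*Proof.* For $t>0$, the moment generating function gives $t\,\mathbb E[Y]\le\log N+k(e^t-1)$. Taking $t=\log J(h)$ proves the upper bound in (4.3). The case $h=0$ is immediate.

For the lower bound, couple the weights so that $x_v\ge j$ exactly when $U_v\le\mathbb P(Pois(1)\ge j)$. For $j\ge1$,

$$-\log\mathbb P(Pois(1)\ge j)\le1+\log j!\le\int_1^{j+2}\log t\,dt=I(j+2).$$

Hence $x_v\ge J(\xi_v)-3$. If $g\ge1$, concavity gives

$$x_v\ge-2+\frac{J(g)-1}g\min(\xi_v,g),\qquad\frac{J(g)-1}g\le J(1)-1=e-1,$$

and Theorem 3.6 gives the lower bound. If $g<1$, the bound is trivial for large $C$.

Next we prove the lower bound in (4.4). A single member of $\mathcal C_k$ gives $M\ge\sqrt k$. Together with (4.3) and $\log d_k\le\log4+6h$, this yields

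$$M\gtrsim\sqrt kJ(h)\gtrsim\sqrt kJ(\log d_k).$$

Also, $\max_v\xi_v\ge\log n$ with probability at least $1-1/e$, and on this event $OPT\ge J(\log n)-3$. Since $M\ge1$, we get $M\gtrsim J(\log n)$.

For the upper bound, use (3.1) and the Chernoff bound $\mathbb P(Pois(j)\ge jJ(y))\le e^{-jy}$. For every $t\ge0$, with probability at least $1-\sum_{j\ge1}e^{-t-j}\ge1-e^{-t}$,

$$OPT\le\max_{j\le k}\sqrt j\,J\Big(\frac{\log n+t}j+\log d_k+\log\frac kj+2\Big).$$

By (4.2), $\sqrt jJ(y/j)\lesssim\sqrt j+J(y)$ and $\sqrt jJ(\log(k/j)+2)\lesssim\sqrt k$. By subadditivity, the right side is therefore $\lesssim J(\log n)+J(t)+\sqrt kJ(\log d_k)$. Integrating this tail bound completes the proof. □

## 5. Analysis of Separability

Under the alternative $\mathcal H_S$, the means increase by $\mu$ on a connected set $S$ with $s\le|S|\le k$. The rule $T_{EM}$ obtains a value $VAL\in[OPT/\alpha,OPT]$ from an approximation algorithm, and rejects the null hypothesis when $VAL\ge\theta$. In [12], $\alpha=3+\varepsilon$.

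If nothing else is known about the algorithm, the risk that can be guaranteed is

$$R_\alpha(\theta)=\mathbb P_{\mathcal H_0}(OPT\ge\theta)+\max_S\mathbb P_{\mathcal H_S}(OPT<\alpha\theta).$$

### 5.1. Concentration under the Null Hypothesis.

**Lemma 5.1.** *In both models, along any sequence of connected graphs with $n\to\infty$, we have $M\to\infty$ and $OPT/M\to1$ in probability under $\mathcal H_0$.*

*Proof.* Theorems 4.3 and 4.4 give $M\to\infty$. Write $OPT=F(x)$. The function $F$ is nondecreasing and $1$-Lipschitz in the Euclidean norm. In the Gaussian model, the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$ (see [5]) gives $\operatorname{Var}F\le1$.

In the Poisson model, let $e_v$ denote a coordinate vector. The Poisson Poincaré inequality (see [9]) and a shift of the summation index give

$$\operatorname{Var}F\le\mathbb E\sum_v\big(F(x+e_v)-F(x)\big)^2=\mathbb E\sum_vx_v\big(F(x)-F(x-e_v)\big)^2.$$

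If $A$ is optimal for $x$, then $0\le F(x)-F(x-e_v)\le\mathbf 1_A(v)/\sqrt{|A|}$. The last sum is thus at most $\sum_{v\in A}x_v/|A|\le F(x)$, so $\operatorname{Var}F\le M$. Chebyshev's inequality finishes both cases. □

### 5.2. Separability Results.

**Theorem 5.2.** *For each $\alpha>1$ there is $c_\alpha>0$ such that the following holds in both models. Take any sequence of connected graphs with $n\to\infty$, $2\le k\le n$ and $1\le s\le k$.*

- *If $\mu\ge3\alpha M/\sqrt s$, then $R_\alpha(2M)\to0$.*
- *If $\mu\le c_\alpha M/\sqrt s$, then $\inf_\theta R_\alpha(\theta)\to1$.*

*Proof.* In the first case, the Type I error vanishes by Lemma 5.1. Under $\mathcal H_S$, we have $OPT\ge|S|^{-1/2}\sum_{v\in S}x_v$. The right side has mean at least $3\alpha M$. Its variance is $1$ in the Gaussian model and at most its mean in the Poisson model. It therefore exceeds $2\alpha M$ with probability tending to one, uniformly in $S$.

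In the second case, choose $c=c_\alpha\le1$ with $\sqrt{3c}<\alpha-1$. By monotonicity we may assume $\mu=cM/\sqrt s$. Fix a connected set $S$ of size $s$, and write the observations under $\mathcal H_S$ as $x+z$, where $x$ follows the null law.

In the Gaussian model, $z=\mu\mathbf 1_S$ and $\|z\|_2=cM$. In the Poisson model, $z$ has independent $Pois(\mu)$ entries on $S$. Since $M\ge\sqrt s$ in that model,

$$\mathbb E\|z\|_2^2=s(\mu+\mu^2)\le2cM^2,\qquad\operatorname{Var}\|z\|_2^2=s(4\mu^3+6\mu^2+\mu)\lesssim M^3.$$

In both models, then, $\|z\|_2\le\sqrt{3c}\,M$ with probability tending to one. By Lemma 5.1,

$$F(x+z)\le F(x)+\|z\|_2<\alpha F(x)$$

with probability tending to one. On this event, every $\theta$ satisfies $F(x)\ge\theta$ or $F(x+z)<\alpha\theta$. Hence $R_\alpha(\theta)\ge1-o(1)$ uniformly in $\theta$, while $R_\alpha(0)=1$. □

**Remark 5.3.** Theorem 5.2 determines what can be guaranteed for $T_{EM}$ from its approximation ratio alone. It does not exclude better performance by other tests, or by an exact scan with an exactly calibrated threshold.

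## 6. Discussion

We first show that stars attain the lower bounds of Theorems 4.1 and 4.2, and that the truncation level in Theorem 3.6 cannot be lowered by more than a constant.

**Proposition 6.1.** *Let $G$ be a star with $D\ge k$ leaves.*

*(a) For the weights of Theorem 4.1, $\mathbb E[Y]\le m\psi(g)$. In the Gaussian model, $\mathbb E[Y]\le m\sqrt{2g-\log(1+g)+C}$.*

*(b) In the Gaussian model, $\mathbb E[Y]\lesssim(\log N)/\sqrt{h+\log(2+1/h)}$.*

*(c) If the truncation level in Theorem 3.6 is lowered to $g-t\ge0$, the expectation is at most $\log N+1-mt$.*

*Proof.* Each member of $\mathcal C_k$ consists of the center and $m$ leaves. Thus $N=\binom Dm$ and $g\ge\log(D/m)$.

(a) The center has mean zero. Choose the $m$ leaves with the largest $\xi_v$, so that each leaf is chosen with probability $m/D$. Among events of this probability, the upper tail maximizes the conditional mean of $x_v$. Hence $\mathbb E[Y]\le m\psi(\log(D/m))\le m\psi(g)$. The Gaussian bound follows from (4.1).

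(b) Let $j=\min(m,D-m)$. By symmetry, $\mathbb E[Y]$ is the expected sum of the $j$ largest leaf weights, which is at most $\sqrt{2j\log N}$. We have

$$\frac{\log N}j\ge\max\Big(h,\ \log2,\ \log\frac kj\Big).$$

The middle bound also gives $k/j\ge(\log2)/h$. Therefore $(\log N)/j\gtrsim h+\log(2+1/h)$, as required.

(c) The center contributes at most $1$ in expectation, and each leaf contributes at most $g-t$. □

**Remark 6.2.** When $1\le h\le k$, Theorem 4.2(a) reads

$$2h-\log h-C\le\big(\mathbb E[Y]/k\big)^2\le2h.$$

Stars attain the left end up to $O(1)$. Path graphs attain the right end up to $O(1)$, because they contain at least $N/k$ disjoint members of $\mathcal C_k$. So an estimate that depends only on $N$ and $k$ cannot narrow this window by more than $O(1)$.

**Remark 6.3.** It matters that all connected sets are scanned. For $k\ge4$, attach $D$ leaves to one end of a path on $k-1$ vertices. This graph has exactly $D$ paths on $k$ vertices. Their largest Gaussian weight has mean at most $\sqrt{2\log D}$, a factor $\sqrt k$ below the union bound.

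The second step of the analysis in [12], which passes to the maximum degree, can lose an unbounded factor. On a star with $d$ leaves and $k=d$, Theorem 4.3 gives $M\asymp\sqrt d$, while the degree bound has order $\sqrt{d\log d}$. On connected regular graphs with $k\le n/d$, there is no such loss.

**Corollary 6.4.** *Let $G$ be connected and $d$-regular, with $d\ge3$ and $2\le k\le n/d$. Then*

$$M\asymp\begin{cases}\sqrt{\log n+k\log d}&\text{(Gaussian model)},\\ J(\log n)+\sqrt k\,J(\log d)&\text{(Poisson model)}.\end{cases}$$

*If also $d,k\to\infty$, then $M=(1+o(1))\sqrt{2\log n+2k\log d}$ in the Gaussian model.*

*Proof.* Let $A$ be connected with $b(A)<n/2$. We claim that $b(A)$ can be increased by at least $d/2$ by adding at most three vertices, while keeping $A$ connected. If some vertex is at distance three from $A$, add a shortest path to it. Otherwise, all vertices are within distance two of $A$. By averaging, one of them has at least $d/2$ neighbors not counted by $b(A)$, and we add a shortest path to that vertex.

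Start from any vertex $u$ and let $1\le a\le k$. Apply the claim $\lfloor(a-1)/3\rfloor$ times, or until $b(A)\ge n/2$, and then extend the set to size $a$. Since $ad\le n$, this gives a connected $a$-set containing $u$ with $b(A)\ge ad/6$.

Taking $a=k$ gives $d_k\ge\max(2,d/3)$, so $\log d_k\asymp\log d$. The first statement follows from Theorems 4.3 and 4.4.

Now let $d,k\to\infty$ and take $a=\lceil k/\log d\rceil$. Lemma 3.1(b) and (3.1) give

$$\frac nk\Big(\frac d{6\log d}\Big)^{k-a}\le N\le n\big(e(d+1)\big)^k.$$

Thus $\log N=\log n+(1+o(1))k\log d$ and $h\to\infty$. Theorem 4.3 gives $M^2=(2+o(1))\log N$. □

## 7. Conclusion

We showed that, given the number of connected $k$-sets, stars essentially minimize the Gaussian null scan, and that even on stars the union bound is asymptotically exact once $k,h\to\infty$. For the Elevated Mean statistic on connected graphs, the bounds of [12] admit two improvements in order. The maximum degree can be replaced by the effective degree, and the Poisson term $\log n/\log\log d$ can be replaced by $\log n/\log\log n$. After these changes, both bounds are tight on every connected graph.

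Table 1 compares the results. Here $d$ is the maximum degree.

| *Work* | *Model* | *Bound on the null value $M$* | *Assumptions* |
|---|---|---|---|
| [12] | Gaussian | $M\lesssim\sqrt{\log n+k\log d}$ | $d\ge3$ |
| [12] | Gaussian | $M\gtrsim\sqrt{\log n+k\log d}$ | $d\ge2(k-1)^2$ |
| This | Gaussian | $M\asymp\sqrt{\log n+k\log d_k}$ | connected, $2\le k\le n$ |
| This | Gaussian | $M=(1+o(1))\sqrt{2\log N}$ | connected, $k,h\to\infty$ |
| [12] | Poisson | $M\lesssim(\log n+\sqrt k\log d)/\log\log d$ | $d\ge3$ |
| This | Poisson | $M\asymp J(\log n)+\sqrt kJ(\log d_k)$ | connected, $2\le k\le n$ |

Table 1. Bounds on the Null Elevated Mean Statistic

Three questions remain open.

- We did not optimize the constant $34$ in Theorem 3.6. What is its best value?
- Are stars exact minimizers? That is, does $N\ge\binom D{k-1}$ force the Gaussian value of $\mathbb E[Y]$ to be at least that of the star with $D$ leaves?
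- Connected $k$-sets can be approximately counted in fixed-parameter time [7]. Can $\log N$ be estimated within $O(k)$ in polynomial time? By Theorem 4.3, this would calibrate the Gaussian scan to first order on connected graphs whenever $k,h\to\infty$.

## References

[1] Louigi Addario-Berry, Nicolas Broutin, Luc Devroye, and Gábor Lugosi. On combinatorial testing problems. *The Annals of Statistics*, 38(5):3063–3092, 2010.

[2] Ery Arias-Castro, Emmanuel J. Candès, and Arnaud Durand. Detection of an anomalous cluster in a network. *The Annals of Statistics*, 39(1):278–304, 2011.

[3] Alexander Barvinok and Alex Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel Journal of Mathematics*, 158:159–191, 2007.

[4] Béla Bollobás and Andrew Thomason. Threshold functions. *Combinatorica*, 7(1):35–38, 1987.

[5] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities*. Oxford University Press, 2013.

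[6] J. Theodore Cox, Alberto Gandolfi, Philip S. Griffin, and Harry Kesten. Greedy lattice animals I: Upper bounds. *The Annals of Applied Probability*, 3(4):1151–1169, 1993.

[7] Mark Jerrum and Kitty Meeks. The parameterised complexity of counting connected subgraphs and graph motifs. *Journal of Computer and System Sciences*, 81(4):702–716, 2015.

[8] Harry Kesten. *Percolation Theory for Mathematicians*. Birkhäuser, 1982.

[9] Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[10] Michel Talagrand. *The Generic Chaining*. Springer, 2005.

[11] Chunpai Wang, Daniel B. Neill, and Feng Chen. Calibrated nonparametric scan statistics for anomalous pattern detection in graphs. In *Proceedings of the AAAI Conference on Artificial Intelligence*, 2022. arXiv:2206.12786.

[12] Xifan Yu. Anomaly detection on connected subgraphs via constant-factor approximation algorithms for the Elevated Mean problem. Bx/MS paper, Department of Computer Science, University of Chicago, 2021.
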